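# Limit Cycles of the Three-Strategy Repeated Prisoner's Dilemma at Small Cost and Small Mutation Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the replicator-mutator equations for always defect (ALLD), always cooperate (ALLC) and tit-for-tat (TFT) in the infinitely repeated, undiscounted Prisoner's Dilemma, where TFT pays a cost $c>0$. Mutation may be additive or, if the payoffs are nonnegative, multiplicative. For fixed payoffs $T>R>P>S$ and sufficiently small cost and mutation rates, we prove that there is at most one periodic orbit, and that it is a hyperbolic stable limit cycle. Every nonzero mutation pattern produces this cycle arbitrarily close to zero cost and zero mutation, with exactly one exception: the single pathway ALLD → ALLC when $P-S<T-R<R-P$. Axelrod's payoffs are not exceptional, so this proves a conjecture of Toupo, Rand and Strogatz. For all patterns other than that single pathway, we also locate the edges of the oscillatory region near the origin, one to leading order and the other to leading logarithmic order.

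## I. Introduction

In the repeated Prisoner's Dilemma, reciprocators can displace defectors, unconditional cooperators undercut reciprocators by avoiding the cost of vigilance, and defectors exploit unconditional cooperators. Selection alone cannot turn this loop into a limit cycle, because three-strategy replicator equations have none [1]. With mutation, limit cycles have been observed numerically [2,3].

In 2014, Toupo, Rand and Strogatz [4] examined the six single mutation pathways, as well as uniform mutation, for Axelrod's payoffs $(T,R,P,S)=(5,3,1,0)$. Using computer algebra and numerical continuation, they found each time that the region of stable cycles reached the point of zero cost and zero mutation. They conjectured that this happens for every mutation pattern. Toupo and Strogatz [5] then took up Rock-Paper-Scissors as an easier test case. Building on Mobilia's work [6], they confirmed the analogous statement for a class of additive mutation patterns. To our knowledge the original conjecture has remained open.

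Here we prove it, for both ways of modeling mutation, and settle the same question for all payoffs (nonnegative ones, in the multiplicative model). All our results concern fixed payoffs and sufficiently small cost and mutation rates. Section III shows that the cycle is unique and stable, uniformly over all six rates. Section IV finds asymptotically where it exists, for every pattern except the single pathway ALLD → ALLC. Section V shows that this last pathway fails to produce cycles exactly when $P-S<T-R<R-P$. Thus the conjecture is true, but becomes false if $T=5$ is replaced by $T=4.9$.

Several of our tools are classical. The argument by contacts with lines and the reduction to a Liénard equation come from the theory of quadratic systems [7,8]. That theory gives uniqueness when two edges of the simplex are invariant, but a general mutation pattern leaves no edge invariant. Lemma 2 is a relative of Zhang's uniqueness criterion [9], whose monotonicity hypothesis can fail here. Our treatment of large cycles uses the entry-exit idea [10] and parallels Hsu's analysis of predator-prey oscillations [11]. We prove the versions that we need.

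## II. Repeated Prisoner's Dilemma

Table I gives the average payoffs of the row player [4].

**Table I.** Payoff matrix, with $T>R>P>S$ and $c>0$.

| | ALLD | TFT | ALLC |
|---|---|---|---|
| ALLD | $P$ | $P$ | $T$ |
| TFT | $P-c$ | $R-c$ | $R-c$ |
| ALLC | $S$ | $R$ | $R$ |

Put
$$\alpha=T-R,\quad \beta=R-P,\quad \gamma=P-S,\quad \sigma=\alpha+\beta,\quad \theta=\beta/\sigma .$$
Let $x,y,z$ be the frequencies of ALLD, TFT and ALLC. Their fitnesses are
$$f_x=P+\sigma z,\qquad f_y=R-c-\beta x,\qquad f_z=R-(\beta+\gamma)x,$$
and $\phi=xf_x+yf_y+zf_z$.

Strategy $i$ mutates into strategy $l$ at per capita rate $\mu_{il}h_i$, where $\mu_{il}\ge0$. In the *additive* model [5], $h_i=1$. In the *multiplicative* model [4], $h_i=f_i$, and we then assume $S\ge0$. Abbreviate the six rates by
$$a=\mu_{xy}h_x,\quad b=\mu_{xz}h_x,\quad j=\mu_{yx}h_y,\quad m=\mu_{yz}h_y,\quad k=\mu_{zx}h_z,\quad n=\mu_{zy}h_z .$$
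A subscript $0$ on a rate denotes its value at the TFT vertex. The equations are
$$\begin{aligned}
\dot x&=x(f_x-\phi-a-b)+jy+kz,\\
\dot y&=y(f_y-\phi-j-m)+ax+nz,\\
\dot z&=z(f_z-\phi-k-n)+bx+my .
\end{aligned}\tag{1}$$
We also write
$$J_x=\frac{jy+kz}{x},\qquad J_y=\frac{ax+nz}{y},\qquad J_z=\frac{bx+my}{z},$$
$$d=\mu_{yx}+\mu_{zx},\qquad \epsilon=c+d+\mu_{yz}+\mu_{zy}.$$

Two coordinate systems will be useful. With $X=x/y$, $Z=z/y$ and $N=1+X+Z$,
$$\begin{aligned}
\dot X/X&=\alpha z-\beta y+c+J_x-J_y+j+m-a-b,\\
\dot Z/Z&=c-\gamma x+J_z-J_y+j+m-k-n .
\end{aligned}\tag{2}$$
With $u=x/(y+z)$, $w=z/(y+z)$, $s=1+u$ and the time $d\tau=dt/s$,
$$\begin{aligned}
u'&=u\,[\sigma w-\beta+\gamma uw+cs(1-w)-(a+b)s^2]+s^2[j(1-w)+kw],\\
w'&=[(c+j-k)s-\gamma u]\,w(1-w)+s[(m+bu)(1-w)-(n+au)w].
\end{aligned}\tag{3}$$
In both models (3) is polynomial, $u'$ is affine in $w$, and $w'$ is quadratic in $w$.

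In the *unperturbed* system, where $c$ and all rates vanish, the equilibria are the ALLD vertex and the whole edge $x=0$. The function
$$\gamma X+U(Z),\qquad U(Z)=\alpha Z-\beta\log Z,$$
is conserved. Each interior orbit leaves the edge $x=0$ at a point with $w>\theta$ and returns at a point with $w<\theta$.

We record three facts about any periodic orbit $\Gamma$ of (1).

* $\Gamma$ is interior, since a frequency that vanishes at one time vanishes at all earlier times.
* $\Gamma$ meets a line transverse to it at most twice. Indeed, the normal component of (1) along a line is a polynomial of degree at most two, and adjacent crossings have opposite directions. Hence each of $u,w$ is monotone on two complementary arcs of $\Gamma$.
* $\Gamma$ encloses exactly one equilibrium. If it enclosed two, they would be the two simple zeros of the normal component on the line through them. The two outermost crossings of that line would then have the same direction, which is impossible.

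Throughout, the payoffs and the model are fixed. We argue by contradiction along sequences of parameters for which $c$ and all $\mu_{il}$ tend to zero, passing to subsequences freely. Asymptotic notation refers to such a sequence, and $C$ denotes positive constants independent of its index.

## III. Arbitrary Mutations

**Theorem 1.** *There is $\epsilon_0>0$, depending only on the payoffs and the model, with the following property. If $0<c<\epsilon_0$ and all $\mu_{il}<\epsilon_0$, then (1) has at most one periodic orbit. If this orbit exists, it is hyperbolic and stable, and the equilibrium inside it is repelling.*

The main task is to exclude periodic orbits with nonnegative characteristic exponent. We first show that such an orbit restricts the parameters, and then treat large and small orbits separately.

### A. Time averages

Let $\mathcal D$ be $xyz$ times the divergence, on the simplex, of the field (1) divided by $xyz$. Direct calculation gives
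$$\mathcal D=\Psi-J_x-J_y-J_z+\mathcal E,\qquad \Psi=\beta xy+(\gamma-\alpha)xz. \tag{4}$$
Here $\mathcal E=0$ in the additive model, and $\mathcal E=\sigma\mu_{xz}x-\beta\mu_{yx}y-(\beta+\gamma)\mu_{zx}z$ in the multiplicative one. The characteristic exponent of a periodic orbit, meaning the logarithm of its multiplier, is $\oint\mathcal D\,dt$. At an interior equilibrium, $\mathcal D$ is the trace of the Jacobian.

Let $\langle\cdot\rangle$ denote the $t$-average over a periodic orbit, or the value at an interior equilibrium. Since
$$\dot y/y=\Psi+J_y-c(1-y)-j-m \tag{5}$$
has average zero,
$$\langle\mathcal D\rangle=\langle c(1-y)+j+m-J_x-2J_y-J_z+\mathcal E\rangle. \tag{6}$$

**Lemma 1.** *If $\langle\mathcal D\rangle\ge0$ along the sequence, then $\langle x\rangle$ and all $\langle J_i\rangle$ are $O(\epsilon)$, $\langle z\rangle\to\theta$, and*
$$d=O(\epsilon^2),\qquad \frac{2\theta n_0}{1-\theta}\le\theta c+m_0+o(\epsilon). \tag{7}$$

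*Proof.* By (6), $\langle J_x+2J_y+J_z\rangle\le C\epsilon+o(\langle x\rangle)$. Averaging the second equation of (2) gives $\gamma\langle x\rangle\le C\epsilon+\langle J_z\rangle$. This proves the first assertion. Averaging the first equation then gives $\langle\alpha z-\beta y\rangle\to0$, so $\langle z\rangle\to\theta$.

By the Cauchy-Schwarz inequality,
$$d^2/C\le\langle jy+kz\rangle^2\le\langle J_x\rangle\langle x(jy+kz)\rangle\le C\epsilon^2d .$$
Likewise, using $\langle yz\rangle\le\langle z\rangle(1-\langle z\rangle)$, we have for $n_0>0$
$$\langle J_y\rangle\ge\frac{\langle nz\rangle^2}{\langle nyz\rangle}\ge n_0\Big(\frac{\theta}{1-\theta}-o(1)\Big).$$
Substituting in (6) completes the proof. ∎

We need several consequences of (7). Let
$$V(w)=cw(1-w)+m_0(1-w)-n_0w,$$
which equals $w'$ on $u=0$ up to $O(d)$. By (7),
$$\frac{V(\theta)}{\theta(1-\theta)}\ge\frac12\Big(c+\frac{m_0}\theta\Big)-o(\epsilon)\ge\frac{\epsilon}{C}. \tag{8}$$
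Since $V$ is concave and $V(0)=m_0$, there is a fixed $\eta_0>0$ such that
$$w'\ge(m_0+\epsilon w)/C-Cuw\qquad(u\le1,\ \ w\le\theta+\eta_0). \tag{9}$$

Now put $u=\epsilon\hat u$ and divide the right sides of (3) by $\epsilon$. They converge, locally in $C^1$, to
$$\hat u(\sigma w-\beta),\qquad \bar V(w)-\gamma\hat uw(1-w),$$
where a bar denotes the limit after division by $\epsilon$. This pair has exactly one zero with $w=\theta$, and it is nondegenerate. So under (7) there is exactly one equilibrium $E$ with $u=O(\epsilon)$ and $w\to\theta$. Its coordinate $u^*$ and its trace satisfy
$$\gamma u^*=\frac{V(\theta)}{\theta(1-\theta)}+o(\epsilon), \tag{10}$$
$$\operatorname{tr}E=\theta c+\Big(2-\frac1\theta\Big)m_0-\frac{2\theta n_0}{1-\theta}-\frac{(1-\theta)j_0+\theta k_0}{u^*}+o(\epsilon). \tag{11}$$
Its determinant is positive and of exact order $\epsilon$, so its eigenvalues are not real. By Lemma 1, *every interior equilibrium with nonnegative trace is $E$.*

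In the next two subsections, suppose that there are periodic orbits $\Gamma$ with $\langle\mathcal D\rangle\ge0$.

### B. Large cycles

Suppose that $\max_\Gamma u>u_1$ for a fixed $u_1>0$. Since $\langle x\rangle\to0$, the orbit crosses $u=u_1$ once in each direction, and we may assume that both crossing points converge. The unperturbed forward orbit of the limiting descending crossing tends to a point $(0,w_-)$ with $w_-<\theta$. The unperturbed backward orbit of the limiting ascending crossing tends to $(0,w_+)$ with $w_+>\theta$.

Near either point, and for $u\ge\epsilon^{3/2}$, we have $|u'|\ge u/C$ and $|w'|\le C(u+\epsilon)$. So between a small fixed level $u_2$ and the level $\epsilon^{3/2}$, the coordinate $w$ changes by $O(u_2+\epsilon\log(1/\epsilon))$. Hence $\Gamma$ reaches $u=\epsilon^{3/2}$, at $w=w_\pm+o(1)$. These two arcs take time $O(\log(1/\epsilon))$ and contribute $O(1)$ to $\oint x\,dt$.

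For fixed $K$, the orbit spends bounded time in $u_2\le u\le K$. This is because it has at most two arcs there, and unperturbed orbits leave that compact strip in bounded time. If $t_\Gamma$ is the period, then $\langle x\rangle=O(\epsilon)$ gives
$$\oint x(1-x)\,dt\le C_K+\epsilon^{3/2}t_\Gamma+C\epsilon t_\Gamma/K .$$
On the other hand, (4) gives $\langle J_y\rangle\le\langle\Psi\rangle+o(\epsilon)$. By (5) and (8),
$$\epsilon/C\le\langle\Psi\rangle\le C\langle x(1-x)\rangle .$$
Taking $K$ large shows that $\epsilon t_\Gamma$ is bounded.

By Lemma 1 and (2), $\log Z$ therefore has bounded variation on $\Gamma$, so $w$ stays in a compact subset of $(0,1)$. Thus $\Gamma$ follows a single interior unperturbed orbit from $w_+$ to $w_-$, and the corresponding values of $Z$ satisfy $U(Z_-)=U(Z_+)$.

On the arc $u\le\epsilon^{3/2}$ we have $\dot w=\epsilon(\bar V(w)+o(1))$, and this arc takes time $O(1/\epsilon)$. Hence $\bar V>0$ on $[w_-,w_+]$, and for continuous $g$,
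$$\epsilon\oint g(w)\,dt\to\int_{w_-}^{w_+}g\,\frac{dw}{\bar V}.$$
Put
$$H(Z)=\frac{\bar V}{w(1-w)^2}=\bar c(1+Z)+\bar m_0\frac{(1+Z)^2}{Z}-\bar n_0(1+Z)^2 .$$
The relation $\langle\sigma w-\beta\rangle\to0$ becomes
$$\int_{Z_-}^{Z_+}\frac{dU}{H}=0. \tag{12}$$
Dropping nonpositive terms from (6) gives
$$\limsup\oint\mathcal D\,dt\le\int_{w_-}^{w_+}\Big[\bar cw+\bar m_0\Big(2-\frac1w\Big)-\frac{2\bar n_0w}{1-w}\Big]\frac{dw}{\bar V}=\log\frac{H(Z_+)}{H(Z_-)}. \tag{13}$$

The pairs with equal $U$ are $Z_\pm(\chi)=(\beta/\alpha)\chi e^{\pm\chi}/\sinh\chi$ for $\chi>0$, and their common value of $U$ increases with $\chi$. For these pairs,
$$\frac{H(Z_+)-H(Z_-)}{Z_+-Z_-}=\bar c+\bar m_0-2\bar n_0-\bar m_0\Big(\frac{\alpha\sinh\chi}{\beta\chi}\Big)^2-\frac{2\beta\bar n_0}{\alpha}\chi\coth\chi .$$
By (12), this expression vanishes at some $\chi$ smaller than the one belonging to our orbit. So $\bar m_0$ and $\bar n_0$ are not both zero, since otherwise it would equal $\bar c=1$. It is then strictly decreasing, and hence negative for our orbit. The right side of (13) is negative, a contradiction.

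### C. Small cycles

Now suppose that $\max_\Gamma u\to0$. Limiting integrals no longer determine the sign of the exponent, so we use an exact comparison.

Consider a periodic orbit of a smooth Liénard equation
$$\xi''+F(\xi)\xi'+G(\xi)=0,$$
where $G$ has the sign of $\xi-\xi^*$ on the range of the orbit. Let $v_+(\xi)$ and $-v_-(\xi)$ be the positive and negative values of $\xi'$ above $\xi$, and let $B=v_++v_-$ be the width. Then
$$\frac{dB}{d\xi}=-\frac{GB}{v_+v_-},\qquad \frac{d}{d\xi}(v_+^2-v_-^2)=-2FB. \tag{14}$$
Each width in $(0,B^*)$, where $B^*=B(\xi^*)$, therefore occurs once on each side of $\xi^*$. Put $\lambda=F/G$ and $\Delta(B)=\lambda_{\rm right}-\lambda_{\rm left}$.

**Lemma 2.** *The function $\Delta$ has a zero. If $d\Delta/dB<0$ at every zero, then $\oint F\,d\tau>0$.*

*Proof.* By (14), $\oint F\,d\tau=\int_0^{B^*}\Delta\,dB$, and the integral converges absolutely. On either side, $\psi=\log(v_+/v_-)$ satisfies
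$$\frac{d\psi}{dB}=\lambda-\frac{2\sinh\psi}{B}.$$
The difference $D=\psi_{\rm right}-\psi_{\rm left}$ tends to zero at both $0$ and $B^*$. It satisfies $dD/dB+2g(B)D/B=\Delta$, where $g\ge1$ is a divided difference of $\sinh$.

The integrating factor $\omega(B)=\exp(-\int_B^{B^*}2g(t)\,dt/t)$ is positive, bounded and strictly increasing, and $\int\omega\Delta\,dB=0$. So $\Delta$ has a zero $B_0$. Under the hypothesis, $\Delta$ is positive before $B_0$ and negative after it. Hence
$$\omega(B_0)\int\Delta\,dB=\int(\omega(B_0)-\omega)\Delta\,dB>0. \qquad∎$$

*Step 1: $\Gamma$ shrinks to $(0,\theta)$.* Fix a small $\eta_1>0$. At points of $\Gamma$ with $\eta_1\le|w-\theta|\le2\eta_1$ and $w'\le0$, inequality (9) gives $u\ge\epsilon/C$. There $|w'|\le Cu\le C_{\eta_1}|u'|$. The total variation of $u$ tends to zero, so $\Gamma$ cannot cross either of these two strips. Since $\langle w\rangle\to\theta$, the claim follows.

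*Step 2: reduction to a Liénard equation.* Write (3) as
$$u'=p(u)w-r(u),\qquad w'=W(u,w),$$
and let $W_2(u)$ be the coefficient of $w^2$ in $W$. The polynomial $p$ has a simple zero $u_0=(j_0-k_0)/\sigma+o(d)$, at which
$$-r(u_0)=(\alpha j_0+\beta k_0)/\sigma+o(d).$$
At the minimum of $u$ on $\Gamma$ we have $p(1-w)=p-r$. This is the value of $u'$ at $w=1$, which is positive. So $u>u_0$ on $\Gamma$.

For the rest of this subsection, replace $u$ by $u-u_0$. The shift is $O(\epsilon^2)$, so (10) remains valid. The nullcline $w=\zeta(u)$ has the form
$$\zeta=\frac rp=\zeta_0(u)-\frac\delta u,\qquad 0\le\delta=O(\epsilon^2),$$
where $\zeta_0\to\beta/(\sigma+\gamma u)$ on a fixed complex disc. Between the extreme values of $u$ the nullcline lies inside $\Gamma$. By Step 1, $\delta/u\to0$ uniformly on $\Gamma$.

Define
$$\rho=\exp\Big(-\int\frac{W_2}{p}\,du\Big)=u^\nu\hat\rho(u),\qquad \hat\rho(0)=1 .$$
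Here $\nu=c/\sigma+o(\epsilon)$ and $\hat\rho\to\sigma/(\sigma+\gamma u)$. With $d\xi=\rho\,du/p$ we get $\xi'=\rho(w-\zeta)$, and (3) becomes exactly a Liénard equation, with
$$F=p\,\zeta_u-W_w(u,\zeta),\qquad G=-\rho\,W(u,\zeta).$$
The characteristic exponent of $\Gamma$ is $-\oint F\,d\tau$.

By (9) and Step 1, $\Gamma$ spends time $o(1/\epsilon)$ below a small fixed multiple of $\epsilon$ in $u$. Also $u'/u=(p/u)(w-\zeta)\to0$. Therefore $\epsilon\log u\to0$, and $u^\nu\to1$, uniformly on $\Gamma$.

*Step 3: the structure of $\lambda$.* In the unperturbed system,
$$\lambda=\lambda^0(u)=\frac{\theta(1-3\zeta)}{\zeta^2(1-\zeta)},\qquad \zeta=\frac{\beta}{\sigma+\gamma u}.$$
Its value and derivative at $u=0$ are
$$\lambda_0=\frac{1-3\theta}{\theta(1-\theta)},\qquad \lambda_1=\frac{2\gamma}{\sigma}\,\frac{1-3\theta+3\theta^2}{\theta(1-\theta)^2}>0 .$$
They satisfy
$$\lambda_1-\frac{2\gamma}\sigma\lambda_0=\frac{2\gamma}{\sigma(1-\theta)^2}>0 .$$
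By (8) and (10), $-o(u^*)\le\nu\le(2\gamma/\sigma+o(1))u^*$. Hence
$$\nu\lambda_0\le(\kappa_0+o(1))u^*,\qquad \kappa_0:=\max(0,2\gamma\lambda_0/\sigma)<\lambda_1. \tag{15}$$

The coefficients of $W(0,\cdot)$ are $O(\epsilon)$. So
$$-W(u,\zeta)=g_0(u)+g_1/u+g_2/u^2,$$
where $g_0$ is holomorphic and converges to its unperturbed form, $g_1=O(\epsilon\delta)$, and $g_2=O(\epsilon\delta^2)$. This function vanishes at $u^*\asymp\epsilon$, so
$$\frac{-W(u,\zeta)}{u-u^*}=\frac{g_0(u)-g_0(u^*)}{u-u^*}-\frac{g_1}{uu^*}-\frac{g_2(u+u^*)}{(uu^*)^2}. \tag{16}$$
The first term on the right is $\gamma\theta(1-\theta)+O(|u|)+o(1)$. The rest is a polynomial in $\delta/u$ with bounded coefficients and no constant term.

For a large fixed $K$, the function $\Lambda=(u-u^*)u^\nu\lambda$ is therefore holomorphic and uniformly bounded on $K\delta<|u|<1/K$. Split its Laurent series as $\Lambda_0(u)+\Lambda_1(\delta/u)$, with $\Lambda_1(0)=0$. The second term is absent if $\delta=0$.

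Cauchy's formula on $|u|=1/(2K)$ shows that $\Lambda_0\to u\lambda^0(u)$ near zero. On $|u|=2K\delta$ we have $F=\sigma\delta/u+o(1)$. So Cauchy's formula and (16) show that $\Lambda_1$ is uniformly bounded near zero, and that its linear coefficient tends to
$$C_0:=\frac{\sigma}{\gamma\theta(1-\theta)}>0 .$$
Taking divided differences at $u^*$, we obtain on the range of $\Gamma$
$$u^\nu\lambda=Y(u)-Q(u)-\frac{A}{u-u^*}, \tag{17}$$
where $A$ is a constant and, uniformly,
$$Y\to\lambda_0,\qquad Y_u\to\lambda_1,\qquad Q\ge0,\qquad uQ_u=-(1+o(1))Q .$$

*Step 4: comparison of the two sides.* First let $A\ge0$, and put $\Theta=u^{1+\nu}\lambda_u$. By (17),
$$\Theta=(\lambda_1+o(1))u+(1+o(1))Q+\frac{Au}{(u-u^*)^2}-\nu u^\nu\lambda .$$
We claim that at both points belonging to a zero of $\Delta$,
$$\Theta\ge\lambda_1u-\nu\lambda_0-o(u+u^*). \tag{18}$$
Suppose $\nu\ge0$. By (17), $u^\nu\lambda\le\lambda_0+o(1)$ at the right point. The same holds at the left point, because $\Delta=0$ and $u^\nu\to1$. This gives (18). If $\nu<0$, substitute (17) in the last term of $\Theta$. The resulting terms $\nu Q$ and $\nu A/(u-u^*)$ are absorbed by the second and third terms of $\Theta$, and (18) follows again.

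Fix $\kappa_0<\kappa_1<\kappa_2<\lambda_1$. By (15) and (18), $\Theta>\kappa_i(u-u^*)$ for $i=1,2$. Thus $\Theta/(u-u^*)$ exceeds $\kappa_2$ at the right point and is less than $\kappa_1$ at the left point. By (14) and (16),
$$\frac{d\lambda}{dB}=-(C_0+o(1))\,\frac{\Theta}{u-u^*}\,\frac{v_+v_-}{B}. \tag{19}$$

On the left, $v_+v_-\le B^2/4$. On the right, $|F|\le Cu$ and $d\xi\asymp du/u$. Integrating (14) from $u$ to its maximum $u_M$, and using that $B$ decreases there, gives
$$|v_+-v_-|\le C(u_M-u),\qquad B^2\ge8\int G\,d\xi\ge\frac{(u_M-u)^2}{Cu_M}.$$
Since $u_M\to0$, we have $v_+v_-=(1+o(1))B^2/4$ on the right. Now (19) gives $d\Delta/dB<0$ at every zero of $\Delta$. By Lemma 2 the exponent is negative, a contradiction.

If $A<0$, apply the same calculation to the function $u^{-\nu}(Y-Q)$, for which (18) holds at every point. Its right-minus-left difference decreases strictly to zero at $B^*$, and so is positive. The pole term in (17) adds a further positive amount to $\Delta$. So $\Delta$ has no zero, contrary to Lemma 2.

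### D. Uniqueness

For small parameters, every periodic orbit $\Gamma$ is thus hyperbolic and stable. Follow a point just inside $\Gamma$ backward in time. It cannot approach a periodic orbit, so by the Poincaré-Bendixson theorem its limit set contains the equilibrium enclosed by $\Gamma$.

That equilibrium has index one. If its trace were negative it would be asymptotically stable, which is impossible. So it is $E$. Since its eigenvalues are not real, it has no homoclinic orbits, and the backward orbit spirals into it. Hence $E$ is repelling.

Two periodic orbits would both enclose $E$, and the inner one would block this backward orbit from the outer one. This proves Theorem 1. ∎

## IV. Fixed Mutation Patterns

A *pattern* is a nonzero choice of six numbers $q_{il}\ge0$, and we now set $\mu_{il}=\mu q_{il}$ with $\mu>0$. Define $\mu_*(c)$ to be the smallest entry of Table II among the pathways present.

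**Table II.** Mutation scale associated with each pathway.

| Pathway | Scale |
|---|---|
| TFT → ALLD or ALLC → ALLD | $c^{\alpha/c}$ |
| ALLD → TFT or ALLC → TFT | $c^2$ |
| TFT → ALLC | $c^{1+\alpha/\beta}$ |
| ALLD → ALLC | $c^{\alpha/\beta}$ |

Let $h=1$ in the additive model and $h=R$ in the multiplicative one. For patterns with and without mutation into ALLD, respectively, put
$$\mu_h=\frac{\beta c^2}{\gamma h(\alpha q_{yx}+\beta q_{zx})},\qquad c_h=\mu h\sigma\Big(\frac{\alpha-\beta}{\beta^2}\,q_{yz}+\frac{2}{\alpha}\,q_{zy}\Big).$$

**Theorem 2.** *Fix a pattern other than the single pathway ALLD → ALLC, and fix $0<\eta<1$. The following hold for all sufficiently small $\mu,c>0$.*

*(a) If there is mutation into ALLD, a repelling interior equilibrium exists when $\mu\le(1-\eta)\mu_h$, and none exists when $\mu\ge(1+\eta)\mu_h$. If there is no mutation into ALLD, one exists when $c\ge c_h+\eta\mu$, and none exists when $c\le c_h-\eta\mu$.*

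*(b) If $\mu\ge\mu_*^{1-\eta}$, the limit cycle exists if and only if there is a repelling interior equilibrium.*

*(c) If $\mu\le\mu_*^{1+\eta}$, there is no periodic orbit.*

In particular, these patterns have a stable limit cycle on an open set of parameters that reaches the origin. For small $c$, this set contains the curve $\mu=c^3$ if there is mutation into ALLD. Otherwise it contains the line $\mu=c/K$, for any sufficiently large fixed $K$.

### A. Stability of coexistence

A repelling interior equilibrium must be $E$, and it forces (7). Conversely, each sufficient condition in (a) implies (7). So it is enough to evaluate (11).

If $d>0$, then (7) gives $\mu=O(c^2)$, and the trace is $\theta c(1-\mu/\mu_h)+o(c)$. If $d=0$, the trace is $\theta(c-c_h)+o(c+\mu)$. This proves (a).

### B. Existence of the cycle

Theorem 1 gives one direction of (b). For the other, assume that $E$ is repelling, so that (7)–(10) hold.

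**Lemma 3.** *For any pattern, suppose that $E$ is repelling and that an interior forward orbit other than $E$ stays in a compact subset of the simplex containing no equilibrium with $x\ge1/2$. Then, for small parameters, there is a periodic orbit.*

*Proof.* Equilibria with $x<1/2$ have $x\to0$. If such an equilibrium has $0<w\le\theta+\eta_0$, then (9) gives $u\ge\epsilon/C$. Equation (3) then gives $w\to\theta$ and $u=O(\epsilon)$, so it is $E$. There are at most two others:

* $E_1$, with $u=0$ and $w>\theta+\eta_0$, near which $u'\ge u/C$;
* $E_2$, with $w=0$ and $u=O(d)$, near which $w'\ge\epsilon w/C$.

At either point the diagonal entries of the Jacobian of (3) have product at most $-\epsilon/C$, while $\partial u'/\partial w=O(d)$. So both are hyperbolic saddles. Within the simplex, their stable manifolds lie in the edges $x=0$ and $z=0$, respectively.

Let $\Omega$ be the forward limit set of the orbit. It does not contain $E$. The Butler-McGehee lemma [12] says that if the limit set of a bounded orbit contains a hyperbolic equilibrium to which the orbit does not converge, then it contains another point of that equilibrium's stable manifold.

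If $E_2\in\Omega$, then $\Omega$ would contain a whole backward orbit in the edge $z=0$, and hence a second equilibrium on that edge. This is impossible. If $E_1\in\Omega$, the same argument on the edge $x=0$ gives $E_2\in\Omega$. So $\Omega$ contains no equilibrium and is a periodic orbit. ∎

We use two barriers. For $M=\gamma X+\alpha Z$, equation (2) gives
$$\dot M=-\beta\gamma x+(c-J_y)M+O(\mu N). \tag{20}$$
Suppose that $Z_1\to\infty$ and $(c+\mu)Z_1\to0$, and let
$$\mathcal R=\{Z\le Z_1,\ M\le2\alpha Z_1\}.$$
In $\mathcal R$ we have $\dot M\le-\beta\gamma x+o(1)$. So $\mathcal R$ contains no equilibrium with $x\ge1/2$. Orbits cannot leave through the side $M=2\alpha Z_1$, where $x\ge1/C$. By Lemma 3, it suffices to show that an orbit starting near $E$ never reaches $Z=Z_1$.

The second barrier applies when $d=\mu_{yz}=0$ and $\mu_{xz}>0$. Fix $0<\vartheta<1$ and put
$$\kappa=\vartheta b_0/\gamma,\qquad L=Z-\kappa X,\qquad L_0=\kappa\beta/\gamma .$$
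Then
$$\dot L=(c-n-J_y)L+x\big[(b+\kappa(a+b-n))N-\gamma Z+\kappa(\beta-\alpha Z)\big]. \tag{21}$$
On $L=L_0$ the bracket is at least $((1-\vartheta)b_0-O(\mu^2))(1+X)>0$. So an orbit starting near $E$ satisfies $Z\ge L_0$ as long as $n+J_y\le c$.

After passing to a subsequence, the hypothesis of (b) puts us in one of four cases:

1. There is mutation into TFT, and $\mu/c^2\to\infty$.
2. $d>0$, so that $\mu=O(c^2)$.
3. $d=0$, $q_{yz}>0$, and $\mu\ge c^{(1-\eta)(1+\alpha/\beta)}$.
4. $d=q_{yz}=0$, $q_{xz}>0$, and $c^{(1-\eta)\alpha/\beta}\le\mu\le Cc^2$.

*Case 1.* If $q_{zy}>0$, take $Z_1=\mu^{-1/2}$. On the side $Z=Z_1$ we have $z\ge1/C$, so
$$\dot Z/Z\le C(c+\mu)-\sqrt\mu/C<0 .$$
If $q_{xy}>0$, an equilibrium with $x\ge1/2$ would have $x\to1$, $y>0$ and $z=O(\mu)$. But then (5) gives
$$\dot y/y\ge x(\beta y+a/y)-C(c+\mu)\ge\sqrt\mu/C-C(c+\mu)>0 .$$
So Lemma 3 applies to the whole simplex.

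*Cases 2–4.* Here $\epsilon\asymp c+\mu$. Take $Z_2=\log(1/\epsilon)$ and $Z_1=1/(\epsilon Z_2)$. Suppose that the orbit first reaches $Z_1$ at time $t_1$, and let $t_2<t_1$ be the last time at which $Z=Z_2$. Since $\mu N\to0$ in $\mathcal R$, equation (2) gives on $[t_2,t_1]$
$$\frac{d}{dt}\log Z\le c+C\mu,\qquad \frac{d}{dt}(\gamma\log X-\alpha\log Z)\ge\alpha\gamma-o(1).$$
The first inequality bounds $t_1-t_2$ from below. The second, with $X(t_1)\le CZ_1$, then gives
$$\log\frac1X\ge(\alpha-o(1))\frac{\log(1/\epsilon)}{c+C\mu}\qquad\text{on }[t_2,t_2+1]. \tag{22}$$

In Case 2 we have $\dot X\ge\mu/C-CX$ on this interval, so $X(t_2+1)\ge\mu/C$. This contradicts (22), since $\mu\ge c^{(1-\eta)\alpha/c}$.

In Cases 3 and 4, let $t_3<t_2$ be the last time at which $X=\epsilon^2$. It exists because $X\asymp\epsilon$ near $E$. By (9), the part of $[t_3,t_2]$ with $w\le\theta+\eta_0$ is an initial interval, say of length $t_0\ge0$. On it $\dot X/X\ge-\beta-o(1)$, and afterward $X$ increases. Thus
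$$\log(1/X(t_2))\le(\beta+o(1))t_0+2\log(1/\epsilon). \tag{23}$$
We bound $t_0$ as follows.

* In Case 3 with $\mu\ge c/C$, inequality (9) gives $t_0=O(1/\epsilon)$.
* In Case 3 with $\mu=o(c)$, we have $\dot Z\ge(1-o(1))cZ+\mu/C$ on the initial interval. So $ct_0\le(1+o(1))\log(c/\mu)$.
* In Case 4, $n+J_y=o(c)$ in $\mathcal R$, so $Z\ge L_0\asymp\mu$. Also $\dot Z\ge(1-o(1))cZ$ on the initial interval. So $ct_0\le(1+o(1))\log(1/\mu)$.

Each bound, together with the assumed lower bound on $\mu$, makes (23) contradict (22). This proves (b).

### C. Absence of the cycle

When mutation is very weak, the stability proved in Theorem 1 forces any cycle to pass very close to ALLC.

**Lemma 4.** *For any pattern, let $\Gamma$ be periodic orbits along a sequence with $\epsilon/c\to1$ and $c\log(1/d)\to\infty$, where $\log(1/0)=\infty$. Suppose that $J_y=o(c)$ uniformly on $\Gamma$. Put $\ell=\mu_{xz}+\mu_{yz}/c$. Then $d$ and $\ell$ are not both zero, and*
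$$\alpha\log\max_\Gamma Z\ge(1-o(1))\min\{c\log(1/d),\ \beta\log(1/\ell)\}. \tag{24}$$

*Proof.* By Theorem 1, $\Gamma$ is stable and encloses $E$, at which $x\asymp c$. Note that $\ell\to0$. Put $x_0=\max(\min_\Gamma x,\ d/c^2)$. We first show that
$$c\log(1/x_0)\ge(1-o(1))\min\{c\log(1/d),\ \beta\log(1/\ell)\}. \tag{25}$$
This is clear if $x_0=d/c^2$.

Otherwise $J_x=O(c^2)$ on $\Gamma$. Averaging (2) gives $\langle1-y\rangle\ge\theta-o(1)$ and $\gamma\langle x\rangle=c+\langle J_z\rangle+o(c)$. Stability and (6) give $\langle J_z\rangle\ge c/C$, so in particular $\ell>0$. Hence $J_z\ge(c+x)/C$ at some point of $\Gamma$, and there $z\le C\ell$.

Let $X_1=1+2\beta/\gamma$. Where $X\ge X_1$, equation (2) gives
$$\frac{d}{dt}\frac ZX\le-\frac1C\,\frac ZX+C\ell .$$
Following the orbit until $X\le X_1$, if necessary, we find a point with $X\le X_1$ and $Z\le C\ell$. Start the clock there.

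Fix a small $\eta_1>0$. Until $Z$ reaches $\eta_1$, we have $\dot X/X\le-(\beta-\alpha\eta_1)y+o(1)$. So $X$ decays exponentially and $\int X\,dt\le C$. Using $y\ge1-X-\eta_1$ and $\dot Z\le(1+o(1))cZ+bX+m$, we get
$$\log X\le C-(\beta-C\eta_1)t,\qquad Z\le C\ell\,e^{(1+o(1))ct}.$$
This phase therefore lasts at least $(1-o(1))c^{-1}\log(1/\ell)$. Since $\eta_1$ is arbitrary, (25) follows.

Finally, consider the arc on which $x$ increases from $x_0$ to $c^2$. On it,
$$\dot x/x=\alpha z-\beta y+o(1)\le\alpha+o(1),\qquad \dot Z/Z\ge(1-o(1))c .$$
At its start $\dot x\ge0$, so $Z\ge1/C$. It lasts at least $\log(c^2/x_0)/(\alpha+o(1))$. Together with (25), this proves (24). ∎

Now assume $\mu\le\mu_*^{1+\eta}$. Then $\mu=o(c)$ and $\mu_{xy}+\mu_{zy}=o(c^2)$. So $J_y=o(c)$ on the set $M\le2\beta\gamma/c$, and (20) gives $\dot M>0$ on the line $M=2\beta\gamma/c$. A periodic orbit cannot meet this line. Since it encloses $E$, it lies in the set, and $Z\le C/c$ on it.

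But Table II gives
$$d\le Cc^{(1+\eta)\alpha/c},\qquad \ell\le Cc^{(1+\eta)\alpha/\beta}.$$
By Lemma 4, $\log\max Z\ge(1+\eta-o(1))\log(1/c)$. This contradiction proves (c) and completes the proof of Theorem 2. ∎

## V. Single Mutation: ALLD → ALLC

For this pattern, (7) holds and (11) gives $\operatorname{tr}E=\theta c+o(c)$. So $E$ is repelling for all small parameters, and the existence of a cycle is a global question.

**Theorem 3.** *Suppose that the only pathway is ALLD → ALLC.*

*(a) If $\gamma<\alpha<\beta$, there is no periodic orbit for any sufficiently small $\mu,c>0$.*

*(b) For all other payoffs and each sufficiently small $\mu>0$, there is $c_0(\mu)>0$ such that a stable limit cycle exists whenever $0<c<c_0(\mu)$.*

To derive both parts, write $b=b_0+b_1z$, where $b_0\asymp\mu$ and $0\le b_1=O(\mu)$. For a constant $\tilde\alpha$, the function $\tilde M=\gamma X+\tilde\alpha Z$ satisfies
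$$\frac{d\tilde M}{dt}=c\tilde M+x\big[-\beta\gamma-(\tilde\alpha-\alpha)\gamma Z+(\tilde\alpha-\gamma)(b_0N+b_1Z)\big]. \tag{26}$$

*Proof of (a).* Take $\tilde\alpha=\alpha$. Since $\alpha>\gamma$, equation (26) gives $N\le C/\mu$ at the maximum of $\tilde M$ on a periodic orbit. Hence $Z\le C/\mu$ on the whole orbit. Lemma 4 applies with $d=0$ and $J_y=0$, and gives
$$\log\max Z\ge(\beta/\alpha-o(1))\log(1/\mu).$$
This is impossible, since $\beta>\alpha$. ∎

*Proof of (b).* By (21), an orbit starting near $E$ satisfies $Z\ge L_0=\vartheta\beta b_0/\gamma^2$ for all time. With $w=Z/(1+Z)$, put
$$\Phi(Z)=-(\beta+b_0)\log w-(\alpha-b_0-b_1)\log(1-w).$$
This is a convex function of $\log Z$. Its derivative with respect to $\log Z$ is the value of $\dot X/X$ at $X=c=0$.

We choose $\tilde\alpha$ and a large $Z_1$ with two properties: $\Phi(Z_1)>\Phi(L_0)$, and the bracket in (26) is negative on
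$$\tilde{\mathcal R}=\{Z\le Z_1,\ \tilde M\le\tilde\alpha Z_1+\gamma\}.$$
If $\alpha\le\gamma$, take $\tilde\alpha=\alpha$ and any sufficiently large $Z_1$.

Otherwise $\alpha>\gamma$ and $\alpha\ge\beta$. Fix $\tilde\alpha>\alpha$ and take
$$Z_1=\frac{\vartheta\beta\gamma^2}{\tilde\alpha(\tilde\alpha-\gamma)b_0}.$$
On $\tilde{\mathcal R}$ we have $N\le2+\tilde\alpha Z_1/\gamma$, so for small $\mu$ the bracket is at most $-(1-\vartheta)\beta\gamma+O(\mu)<0$. As $\mu\to0$,
$$\Phi(Z_1)-\Phi(L_0)=\alpha\log Z_1+\beta\log L_0+o(1).$$
This tends to $+\infty$ if $\alpha>\beta$. If $\alpha=\beta$, as for Axelrod's payoffs, its limit is
$$\alpha\log\frac{\vartheta^2\alpha^2}{\tilde\alpha(\tilde\alpha-\gamma)}.$$
That limit is positive when $\vartheta$ is close to $1$ and $\tilde\alpha$ is close to $\alpha$.

Now fix a small $\mu$ and let $c\to0$. From here on, constants may depend on $\mu$. By (26), $\tilde M$ decreases at points of $\tilde{\mathcal R}$ with $X\ge1$. So $\tilde{\mathcal R}$ contains no equilibrium with $x\ge1/2$, and an orbit can leave only through $Z=Z_1$.

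Suppose that an orbit starting near $E$ first reaches this side at time $t_1$. Fix $Z_2\in(Z_1/2,Z_1)$ with $\Phi(Z_2)>\Phi(L_0)$, and let $t_2<t_1$ be the last time at which $Z=Z_2$. On $[t_2,t_1]$, $y$ is small and $z$ is bounded below independently of $\mu$. So $\dot Z/Z\le c$ and $\dot X/X\ge1/C$ there. Consequently
$$c\log X(t_2)\le-1/C .$$

Let $t_3<t_2$ be the last time at which $X=c^2$. On $[t_3,t_2]$,
$$\dot Z/Z=c+O(c^2),\qquad \frac{d}{dt}(\Phi-c\log X)=O(c^2).$$
This interval has length $O(1/c)$, and $L_0\le Z(t_3)\le Z_2$. Integration gives
$$\Phi(Z(t_3))\ge\Phi(Z_2)+1/C-o(1).$$
But convexity gives $\Phi\le\Phi(Z_2)$ on $[L_0,Z_2]$, a contradiction. So the orbit stays in $\tilde{\mathcal R}$. Lemma 3 supplies a periodic orbit, and Theorem 1 shows that it is stable. ∎

Hyperbolic cycles persist under small changes of the parameters. Theorems 1–3 therefore give the following.

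**Corollary.** *Fix payoffs $T>R>P>S$, with $S\ge0$ in the multiplicative model, and a nonzero mutation pattern. Stable limit cycles occur on open sets of parameters $(\mu,c)$ arbitrarily close to $(0,0)$, unless the pattern is the single pathway ALLD → ALLC and $P-S<T-R<R-P$. In that case there are no periodic orbits for small $\mu,c>0$.*

For $(T,R,P,S)=(5,3,1,0)$ we have $T-R=R-P$, so there is no exception. The multiplicative case is the conjecture of Ref. [4].

## VI. Discussion

At small cost and small mutation rates, the pattern of mutation cannot produce a second cycle or an unstable one. It does strongly affect where the cycle lives. For Axelrod's payoffs and uniform multiplicative mutation, the cycle exists from about $\mu=c^2/6$ down to $\mu=c^{(2+o(1))/c}$. Without mutation into ALLD, a rate polynomial in $c$ is required. The reason is visible in (22): even a minute supply of defectors prevents the long absence of ALLD during which ALLC erodes TFT beyond recovery.

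The results have limits. We have not estimated $\epsilon_0$, and uniqueness at large cost or large mutation rates remains open. The lower edge in Theorem 2 is located only to leading logarithmic order, and we have not proved that it is a single curve of homoclinic bifurcations, as the computations of Ref. [4] suggest. We have also not treated discounting, finitely many rounds, or errors in play.
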